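# Adaptation Costs Only a Constant in Fixed-Budget Thresholding Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholding linear bandit, a learner spends $T$ noisy linear measurements to decide which of $n$ linear functions of an unknown parameter exceed their thresholds. An oracle that chooses its design knowing the parameter has error probability roughly $\exp(-T/(2\sigma^2\rho^*))$, where $\rho^*$ is the value of a margin-weighted design problem. The best rate available without this knowledge has remained open, and in best-arm identification a logarithmic loss in the exponent is unavoidable. We show that in thresholding the loss is a universal constant, for all features, thresholds and dimensions. Our first algorithm solves one convex program in each of $O(\log n)$ batches and errs with probability at most $2n\exp(-cT/(\sigma^2\rho^*))$. Our second is a greedy rule whose asymptotic exponent is at least one quarter of the oracle's on every instance. A minimax lower bound shows that both exponents are optimal up to a constant for every feature set. As a consequence, sorting $K$ arms avoids the $\log K$ penalty incurred in selecting the best one.

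## 1 Introduction

Many experiments end in a list of binary verdicts: which doses are safe, which configurations meet a specification, or which response in each pair a person prefers. Typically the items share features, and the number of measurements is fixed in advance. The goal is to minimize the probability that any verdict is wrong.

The usual benchmark is the *static oracle*, the best non-adaptive design for the true parameter. A learner has to discover this design from the data it is collecting, and the cost of doing so depends on the question. For selecting the best of $K$ arms, every algorithm loses a factor of order $\log K$ in the error exponent on some instance (Carpentier and Locatelli, 2016). For deciding whether all $K$ means are positive, the loss can be a factor $K$ (Degenne, 2023). For thresholding $K$ unrelated arms, it is a constant (Locatelli et al., 2016).

It has not been known where thresholding falls once the arms share features. The unstructured analysis charges each sample to one arm and adds up the charges. With features, one sample serves many verdicts, and the best allocation depends jointly on all margins. Wu et al. (2024) give an algorithm for this fixed-budget problem and leave its lower bound open. Design-based guarantees for related linear problems carry logarithmic factors in the exponent.

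Our starting point is the approach of Zhao and Jun (2026) to fixed-confidence preference learning. They ask for the sign of *every* comparison, and they allocate labels by comparing the width of each confidence interval with its distance from zero. We observe that each such requirement involves only one margin and its own width, and that the list of requirements is the same for every parameter. These two facts allow a learner to recover from a wrong design at constant cost.

Our contributions are the following.

- We give a batched algorithm that matches the oracle's finite-time union bound up to a universal constant in the exponent (Theorem 1). It needs no knowledge of the margins, their complexity or the noise level. To our knowledge, this is the first such guarantee for general features.
- We prove a matching minimax lower bound for every feature set (Theorem 2), and we give a greedy algorithm that is asymptotically within a factor 4 of the oracle (Theorem 3). The price of adaptation therefore always lies in $[1,4]$.
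- We determine the fixed-budget rate of full ranking for every gap vector up to a constant, and we extend Theorem 1 to logistic preference labels.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\|z\|_M^2=z^\top Mz$. The probability simplex on $\mathcal X$ is $\triangle(\mathcal X)$, and $A(\lambda)=\sum_x\lambda_xxx^\top$. The set of positive definite matrices $A(\lambda)$ with $\lambda\in\triangle(\mathcal X)$ is $\mathcal A$, and we call its elements designs. The standard normal distribution function is $\Phi$.

## 2 Related Work

Locatelli et al. (2016) introduced the APT algorithm for unstructured thresholding. Its exponent is of order $T/\sum_i\mu_i^{-2}$, where $\mu_i$ is the margin of arm $i$. Ouhamma et al. (2021) showed that a variant is within a factor 4 of the static oracle. Theorem 3 obtains the same factor for arbitrary features. The closest work to ours is LinearAPT (Wu et al., 2024), whose guarantee is still expressed through the unstructured sum of inverse squared gaps.

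The margin-weighted design value is known to govern the *fixed-confidence* problem. It appears in level set estimation (Mason et al., 2022), thresholding linear bandits (Rivera and Tewari, 2024) and preference learning (Zhao and Jun, 2026), following its analogue in best-arm identification (Soare et al., 2014; Fiez et al., 2019). Under a fixed budget, the linear best-arm bound of Katz-Samuels et al. (2020) and the general reduction of Balagopalan et al. (2026) both lose logarithmic factors. No reduction that covers best-arm identification can avoid such a loss (Carpentier and Locatelli, 2016). Komiyama et al. (2022), Degenne (2023) and Goldberger (2026) study these limits at the level of exponents.

Several of our tools come from elsewhere. Re-estimating gaps from the latest epoch without eliminating arms is used in corruption-robust bandits (Gupta et al., 2019). Charging each wrong step to one later correction is familiar from noisy search (Feige et al., 1994). Both of our algorithms use multiplicative weights (Freund and Schapire, 1997). The greedy rule resembles top-two and game-based sampling (Russo, 2016; Degenne et al., 2019), and its pathwise analysis follows the viewpoint of Komiyama et al. (2022). The new ingredients are the design update (3) and the averaging inequality of Lemma 2.

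## 3 Preliminaries

The learner knows a finite set of *arms* $\mathcal X$ spanning $\mathbb R^d$ and $n$ *targets* $(z_i,\tau_i)\in(\mathbb R^d\setminus\{0\})\times\mathbb R$. The margin of target $i$ at a parameter $u$ is
$$\mu_i(u)=z_i^\top u-\tau_i .$$
An *instance* is a parameter $\theta^*$ whose margins $\mu_i=\mu_i(\theta^*)$ are all nonzero.

In round $t$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=x_t^\top\theta^*+\xi_t$. Conditionally on the past and on $x_t$, the noise satisfies $\mathbb E e^{s\xi_t}\le e^{s^2\sigma^2/2}$ for all real $s$. After at most $T$ rounds the learner outputs $n$ signs. Let $p_T(\theta^*)$ be the probability that at least one differs from the corresponding $\operatorname{sign}(\mu_i)$. The *exponent* of an algorithm, which may depend on $T$, is
$$e(\theta^*)=\liminf_{T\to\infty}\frac1T\log\frac1{p_T(\theta^*)} .$$

**Remark 1.** The standard thresholding linear bandit has $\{z_i\}=\mathcal X$ and a common threshold. Taking the $z_i$ to be pairwise differences of item features, with $\tau_i=0$, gives ranking. We assume no relation between arms and targets.

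### 3.1 Confidence Interval

We turn designs into samples using the following result.

**Fact 1** (Batson et al., 2012). Let $M=\sum_ja_ja_j^\top$ be a positive definite $m\times m$ matrix and let $k>1$ be an integer. There are weights $s_j\ge0$, at most $km$ of them nonzero, such that
$$M\preceq\sum_js_ja_ja_j^\top\preceq\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^2M .$$

**Lemma 1.** Given $A\in\mathcal A$ and an integer $N\ge108(d+1)$, there is a non-adaptive procedure $\mathrm{Estimate}(A,N)$ that makes at most $N$ queries and returns $\hat\mu_1,\dots,\hat\mu_n$ with the following property. Conditionally on the past, for every $i$ and $\beta>0$,
$$\mathbb P\Big((\hat\mu_i-\mu_i)^2>\beta\,\|z_i\|_{A^{-1}}^2\Big)\le2\exp\Big(-\frac{N\beta}{6\sigma^2}\Big).\tag{1}$$

The proof is in Appendix A.1. Our first algorithm uses the observation model only through (1).

### 3.2 Intuition

A target needs more attention when its interval is wide compared with its margin. Elimination methods act on this once, by permanently dropping targets that look settled. Every phase must then be reliable by itself, so dividing the budget among $B$ phases divides the exponent by $B$.

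We make every decision reversible. Between batches, the variance of a target is allowed at most to double. A target whose estimate is small compared with its width asks for its variance to shrink by a constant factor. One misleading batch then does no more harm than one accurate batch can repair. A final error requires a constant *fraction* of the batches to be misleading. Their probabilities multiply, which recovers the factor $B$.

## 4 Thresholding via Experimental Design

### 4.1 Oracle Allocation

Suppose that the noise is Gaussian and the $T$ queries follow a fixed design $A$. Least squares misclassifies target $i$ with probability $\Phi(-\sqrt T|\mu_i|/(\sigma\|z_i\|_{A^{-1}}))$. Optimizing for the worst target leads to
$$\rho^*=\rho^*(\theta^*)=\inf_{A\in\mathcal A}\max_{i\in[n]}\frac{\|z_i\|^2_{A^{-1}}}{\mu_i^2}.\tag{2}$$
This is the linear-model form of the objective of Zhao and Jun (2026). Up to rounding, the oracle has error at most $n\exp(-T/(2\sigma^2\rho^*))$, and its exponent is $1/(2\sigma^2\rho^*)$.

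**Definition 1** (after Degenne, 2023). Under $\mathcal N(0,\sigma^2)$ noise, the *price of adaptation* for given arms and targets is
$$\inf_{\text{algorithms}}\ \sup_{\theta^*}\ \frac{1}{2\sigma^2\rho^*(\theta^*)\,e(\theta^*)} .$$

**Comparison to unstructured and G-optimal complexities.** Suppose that arms and targets coincide. Sampling $z_i$ in proportion to $\mu_i^{-2}$ gives $\rho^*\le\sum_i\mu_i^{-2}$, and a G-optimal design gives $\rho^*\le d/\min_i\mu_i^2$.

Both bounds can be loose at once. Take the arms $e_1,\dots,e_d$ and $(e_j+e_k)/2$ for $j<k<d$, with zero thresholds and $\theta^*=(1,\dots,1,d^{-1/2})$. Both bounds are of order $d^2$. Placing half the mass on $e_d$ and spreading the rest over $e_1,\dots,e_{d-1}$ shows that $\rho^*\le2d$.

### 4.2 Tracking the Design with Unknown $\theta^*$

The oracle gives target $i$ variance at most $\rho^*\mu_i^2$. Our algorithm replaces this allowance by $\alpha v_i+h\hat\mu_i^2$, where $v_i$ is the current variance. The first term prevents an estimate near zero from absorbing the budget. The scalar $h$ stands in for $\rho^*$ and is chosen as small as the design problem permits.

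> **Algorithm 1: Width tracking**
>
> **Input:** arms, targets, budget $T$.
>
> 1. Set $\alpha=1/128$, $B=512\lceil\log_2(2n)\rceil$, $N=\lfloor T/B\rfloor$, and $w_{1,i}=1$ for all $i$.
> 2. For each $i$, choose $A^{(i)}\in\mathcal A$ minimizing $\|z_i\|^2_{A^{-1}}$ up to a factor 2. Set $A_1=\frac1n\sum_iA^{(i)}$.
> 3. For $b=1,\dots,B$:
>    - Set $v_{b,i}=\|z_i\|^2_{A_b^{-1}}$ and $q_{b,i}=w_{b,i}/\sum_jw_{b,j}$.
>    - Obtain $(\hat\mu_{b,i})_{i}$ from $\mathrm{Estimate}(A_b,N)$, using fresh samples only.
>    - Minimize $h$ over $h\ge0$ and $\lambda\in\triangle(\mathcal X)$, subject to
>    $$\sum_iq_{b,i}\,\frac{\|z_i\|^2_{(A_b/2+A(\lambda)/2)^{-1}}}{\alpha v_{b,i}+h\hat\mu_{b,i}^2}\le1.\tag{3}$$
>    - If (3) is feasible, let $(h_b,\lambda_b)$ be a minimizer, set $A_{b+1}=A_b/2+A(\lambda_b)/2$, and let $\ell_{b,i}$ be the $i$th fraction in (3) at this minimizer. Otherwise set $A_{b+1}=A_b$ and all $\ell_{b,i}=0$.
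>    - Set $w_{b+1,i}=w_{b,i}(1+\alpha\ell_{b,i}/2)$.
>
> **Output:** for each $i$, the sign of a median of $\hat\mu_{1,i},\dots,\hat\mu_{B,i}$.

Problem (3) is convex. Indeed, $1/\|z\|^2_{A^{-1}}=\min\{u^\top Au:z^\top u=1\}$ is concave in $A$, so each fraction is log-convex in $(h,\lambda)$.

**Remark 2.** Constraint (3) enforces the allowances only on average. Enforcing all of them would require a union bound over the targets in every batch. The weights ensure that no target is neglected often, so one union bound at the end suffices.

**Theorem 1** (Error probability). There is a universal constant $c>0$ such that, for all arms, targets and instances, and every $T\ge108(d+1)B$, Algorithm 1 satisfies
$$p_T(\theta^*)\le2n\exp\Big(-\frac{c\,T}{\sigma^2\rho^*}\Big).$$

The proof is in Appendix A.2. It gives $c=2^{-34}$, which we have not tried to optimize. The condition on $T$ comes from rounding. If arms and targets coincide and all $|\mu_i|\le\sigma$, then $\sigma^2\rho^*\ge d$, and the bound holds trivially for smaller $T$.

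**Remark 3.** The problem is often posed with a known tolerance $\epsilon$, so that only targets with $|\mu_i|\ge\epsilon$ are judged. Theorem 1 extends to this version if $|\mu_i|$ and $|\hat\mu_{b,i}|$ are increased by $\epsilon$ in (2) and (3). See the end of Appendix A.2.

### 4.3 Optimality for Every Feature Set

**Theorem 2** (Lower bound). Fix any arms and targets, $\mathcal N(0,\sigma^2)$ noise, and $\epsilon>0$. For every sufficiently large $H$ there are two instances $\theta^\pm$ with $\rho^*(\theta^\pm)\le H$ such that, for every algorithm and every $T$,
$$\max\{p_T(\theta^+),p_T(\theta^-)\}\ge\Phi\Big(-\sqrt{\frac{(1+\epsilon)T}{\sigma^2H}}\Big).$$

The proof, in Appendix B, is a two-point argument in the spirit of Degenne's (2023) lower bound of 1 on the price of adaptation.

Together, Theorems 1 and 2 show that for large $H$ the minimax error over $\{\rho^*\le H\}$ is $\exp(-\Theta(T/(\sigma^2H)))$ once $T$ exceeds a constant multiple of $(\sigma^2H+d)\log(2n)$. One algorithm attains this for all such $H$ simultaneously. This is a minimax statement, and it does not rule out beating the oracle on a particular instance.

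## 5 Greedy Algorithm

We now obtain a small explicit constant with a second algorithm. Define
$$\Gamma(u)=\sup_{A\in\mathcal A}\min_i\frac{\mu_i(u)^2}{\|z_i\|^2_{A^{-1}}},\qquad \partial=\{w:\mu_i(w)=0\text{ for some }i\}.$$
Thus $\Gamma=1/\rho^*$ on instances, and $\partial$ is the decision boundary.

Each parameter has its own oracle design. The next lemma says that a single arm separates any *distribution* of parameters from any distribution on the boundary, at the average of their oracle rates.

**Lemma 2.** Let $U$ and $W$ be independent, finitely supported random vectors with $W\in\partial$. Then
$$\max_{x\in\mathcal X}\mathbb E\big(x^\top(U-W)\big)^2\ \ge\ \mathbb E\,\Gamma(U).\tag{4}$$

The proof is in Appendix A.3. It uses the fact that every oracle design controls every target. This fails in best-arm identification, where the relevant comparisons depend on which arm is best.

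> **Algorithm 2: Greedy separation from the boundary**
>
> **Input:** arms, targets, and a budget $T$ large enough that $\mathcal B=\{u:\|u\|\le\log T\}$ meets $\partial$.
>
> 1. Set $B=\lfloor\sqrt T\rfloor$, $N=\lfloor T/B\rfloor$, $\eta=B^{-1/2}$ and $L_0\equiv0$. Choose maximal $(1/T)$-separated sets $\mathcal U\subset\mathcal B$ and $\mathcal W\subset\mathcal B\cap\partial$.
> 2. For $b=1,\dots,B$:
>    - Let $U\in\mathcal U$ and $W\in\mathcal W$ be independent, with
>    $$\mathbb P(U=u)\propto e^{\eta[(b-1)\Gamma(u)/2-L_{b-1}(u)]},\qquad\mathbb P(W=w)\propto e^{-\eta L_{b-1}(w)} .$$
>    - Choose $x_b$ attaining the maximum in (4). Query it $N$ times, and let $\bar y_b$ be the average response.
>    - Set $L_b(u)=L_{b-1}(u)+(\bar y_b-x_b^\top u)^2$.
>
> **Output:** the signs of the margins at $\hat\theta\in\arg\min_{u\in\mathcal B}L_B(u)$.

The greedy objective equals
$$\operatorname{Var}(x^\top U)+\operatorname{Var}(x^\top W)+\big(x^\top(\mathbb EU-\mathbb EW)\big)^2 .$$
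The variances measure width, and the last term measures location relative to the boundary. The bonus $\Gamma(u)$ keeps easy instances under consideration even when they fit the data poorly, because those are the instances on which the error must be smallest.

**Theorem 3.** For all arms, targets and instances, Algorithm 2 satisfies
$$e(\theta^*)\ge\frac1{8\sigma^2\rho^*(\theta^*)} .$$
Consequently, the price of adaptation of every thresholding linear bandit lies in $[1,4]$.

The proof is in Appendix A.4. This guarantee is asymptotic, and the sets $\mathcal U$ and $\mathcal W$ have size exponential in $d$.

## 6 Applications

**Ranking.** Consider $K\ge2$ ordinary arms with distinct means, all of which must be sorted. Let $g_1,\dots,g_{K-1}$ be the gaps between consecutive sorted means, and put $H_{\rm sort}=\sum_kg_k^{-2}$.

**Corollary 1.** There is a universal $C$ such that, for $T\ge CK\log K$, Algorithm 1 returns the correct order except with probability
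$$K^2\exp\big(-cT/(4\sigma^2H_{\rm sort})\big).$$
Conversely, under Gaussian noise, for every vector of distinct means and every algorithm, some permutation of the means has error probability at least $\frac14\exp(-T/(\sigma^2H_{\rm sort}))$.

**Preference labels.** Suppose that querying $x$ returns an independent Bernoulli label with mean $\psi(x^\top\theta^*)$, where $\psi(s)=1/(1+e^{-s})$. Assume a known bound $\max_x|x^\top\theta^*|\le L$, and put $\kappa=\psi'(L)$.

**Corollary 2.** There is a universal $C$ such that, for $T\ge Cd^2\kappa^{-2}\log(2n)$, Algorithm 1 with a modified $\mathrm{Estimate}$ satisfies $p_T(\theta^*)\le2n\exp(-c\kappa^2T/\rho^*)$, with $\rho^*$ as in (2).

The proofs are in Appendices A.5 and A.6.

## 7 Conclusion

When all signs in a linear model must be determined, not knowing the margin-weighted design costs only a constant factor of the budget. This determines the minimax rate of fixed-budget thresholding linear bandits up to a universal constant in the exponent, and it separates the problem from best-arm identification. We have not determined the worst-case price over all feature sets within $[1,4]$. We also do not know whether the factor 4 can be attained by an efficient algorithm with a finite-time guarantee like Theorem 1.

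# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Write $A=A(\lambda)$. The outer products of the vectors $\sqrt{\lambda_x/2}\,(x,\pm1)\in\mathbb R^{d+1}$ sum to $\operatorname{diag}(A,1)$. Apply Fact 1 with $k=36$ and read off the two diagonal blocks. This gives weights $\omega_x\ge0$, supported on at most $36(d+1)$ arms, with
$$\sum_x\omega_xxx^\top\succeq A,\qquad\sum_x\omega_x\le\frac{49}{25}<2 .$$

Query each arm $N_x=\lceil N\omega_x/3\rceil$ times. The total is at most $2N/3+36(d+1)\le N$, and $V=\sum_xN_xxx^\top\succeq NA/3$.

Let $\hat\mu_i$ be the margin at the least-squares estimate. Then $\hat\mu_i-\mu_i=\sum_t(z_i^\top V^{-1}x_t)\xi_t$, with coefficients fixed before the batch. This sum is sub-Gaussian with variance proxy
$$\sigma^2\|z_i\|^2_{V^{-1}}\le3\sigma^2\|z_i\|^2_{A^{-1}}/N,$$
which gives (1). ∎

### A.2 Proof of Theorem 1

Set $\gamma=2^{-16}$ and $R=2^{13}$. Call target $i$ *accurate* in batch $b$ if
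$$(\hat\mu_{b,i}-\mu_i)^2\le\gamma\,v_{b,i}/\rho^* .$$
Call batch $b$ *good* if its inaccurate targets have total $q_b$-weight at most $\alpha/4$, and *bad* otherwise.

Since $A_{b+1}\succeq A_b/2$, in every batch we have
$$v_{b+1,i}\le2v_{b,i},\qquad0\le\ell_{b,i}\le2/\alpha,\qquad\sum_iq_{b,i}\ell_{b,i}\le1.\tag{5}$$
The next three lemmas are deterministic.

**Lemma 3.** In a good batch, (3) is feasible and $h_b\le16\rho^*$.

*Proof.* Choose $A(\lambda)\in\mathcal A$ with $\|z_i\|^2_{A(\lambda)^{-1}}\le2\rho^*\mu_i^2$ for all $i$, and take $h=16\rho^*$. The $i$th numerator in (3) is then at most $\min\{2v_{b,i},\,4\rho^*\mu_i^2\}$.

For an accurate target,
$$4\rho^*\mu_i^2\le8\rho^*\hat\mu_{b,i}^2+8\gamma v_{b,i}\le\tfrac12\big(h\hat\mu_{b,i}^2+\alpha v_{b,i}\big),$$
so its fraction is at most $1/2$. Every other fraction is at most $2/\alpha$. The weighted sum is therefore at most $1/2+(\alpha/4)(2/\alpha)=1$. The minimum in (3) is attained because the constraint is continuous and the simplex is compact. ∎

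**Lemma 4.** For each $i$, at most $B/16$ batches have $\ell_{b,i}>32$.

*Proof.* By (5), the total weight grows by a factor of at most $1+\alpha/2$ per batch. Also $1+s\ge2^s$ for $s\in[0,1]$. Hence
$$2^{(\alpha/2)\sum_b\ell_{b,i}}\le w_{B+1,i}\le ne^{\alpha B/2}.$$
This gives $\sum_b\ell_{b,i}\le256\log_2n+B/\ln2\le2B$, and the claim follows. ∎

**Lemma 5.** Suppose that at most $B/16$ batches are bad and that target $i$ is inaccurate in at most $B/16$ batches. Then $|\hat\mu_{b,i}-\mu_i|<|\mu_i|/2$ in more than half of the batches.

*Proof.* Let $r_b=v_{b,i}/(\rho^*\mu_i^2)$. Since $A_1\succeq A^{(i)}/n$ and $\inf_A\|z_i\|^2_{A^{-1}}\le\rho^*\mu_i^2$, we have $r_1\le2n$.

Call batch $b$ *regular* if it is good, target $i$ is accurate in it, and $\ell_{b,i}\le32$. By the hypothesis and Lemma 4, the number $E$ of irregular batches is at most $3B/16$.

In a regular batch, Lemma 3 and accuracy give
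$$v_{b+1,i}=\ell_{b,i}\big(\alpha v_{b,i}+h_b\hat\mu_{b,i}^2\big)\le32\big((\alpha+32\gamma)v_{b,i}+32\rho^*\mu_i^2\big).$$
Dividing by $\rho^*\mu_i^2$,
$$r_{b+1}\le\tfrac{17}{64}r_b+\tfrac18R\le\tfrac12\max\{r_b,R\}.\tag{6}$$

Consider the potential $\phi_b=\log_2\max\{1,2r_b/R\}$. It is nonnegative, and $\phi_1\le\log_2n$. It changes as follows.

- An irregular batch increases it by at most 1, by (5).
- A regular batch with $r_b>R$ decreases it by at least 1, by (6).
- A regular batch with $r_b\le R$ sets it to 0, by (6).

So at most $E+\log_2n$ regular batches have $r_b>R$. The number of batches that are irregular or have $r_b>R$ is thus at most
$$2E+\log_2n\le\frac{3B}8+\frac B{512}<\frac B2 .$$
In every remaining batch, $(\hat\mu_{b,i}-\mu_i)^2\le\gamma R\mu_i^2=\mu_i^2/8$. ∎

*Proof of Theorem 1.* If the hypothesis of Lemma 5 holds for every $i$, all medians have the correct sign. It remains to bound the probability that it fails.

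Both $A_b$ and $q_b$ are determined before batch $b$. By (1), each target is inaccurate with conditional probability at most
$$p=2\exp\big(-N\gamma/(6\sigma^2\rho^*)\big).$$
By Markov's inequality, the batch is bad with conditional probability at most $4p/\alpha=512p$.

Put $k=B/16$, which is an integer. Take any sequence of $B$ events, one per batch, each having conditional probability at most $512p$. By successive conditioning and a union bound over subsets, at least $k$ of them occur with probability at most
$$\binom Bk(512p)^k\le(16e\cdot512p)^k\le(2^{15}p)^k .$$

Apply this to the bad batches and to each of the $n$ targets. Using $N\ge T/(2B)$ and $2^B\le(2n)^{1024}$, we obtain
$$p_T(\theta^*)\le(n+1)\,2^{B}\exp\Big(-\frac{kN\gamma}{6\sigma^2\rho^*}\Big)\le(2n)^{1025}\exp\Big(-\frac{\gamma T}{192\,\sigma^2\rho^*}\Big).$$
Finally, $p_T\le p_T^{1/1025}$ and $\gamma/(192\cdot1025)\ge2^{-34}$. ∎

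For Remark 3, put $\Delta_i=|\mu_i|+\epsilon$ and $\hat\Delta_{b,i}=|\hat\mu_{b,i}|+\epsilon$. Since $|\hat\Delta_{b,i}-\Delta_i|\le|\hat\mu_{b,i}-\mu_i|$, the same proof applies with $\Delta_i^2$ and $\hat\Delta_{b,i}^2$ in place of $\mu_i^2$ and $\hat\mu_{b,i}^2$. Each median then has error below $\Delta_i/2$, which is at most $|\mu_i|$ whenever $|\mu_i|\ge\epsilon$.

### A.3 Proof of Lemma 2

Let $w\in\partial$, and choose $i$ with $\mu_i(w)=0$. For every $u$ and every $A\in\mathcal A$, Cauchy–Schwarz gives
$$\mu_i(u)^2=\big(z_i^\top(u-w)\big)^2\le\|z_i\|^2_{A^{-1}}\|u-w\|_A^2.\tag{7}$$
In particular, $\Gamma(u)\le\max_x(x^\top(u-w))^2<\infty$.

Let $g=\mathbb E\Gamma(U)$. We may assume $g>0$. Fix $s\in(0,1)$. For each $u$ in the support of $U$, choose $A_u\in\mathcal A$ such that
$$\mu_j(u)^2\ge s\,\Gamma(u)\|z_j\|^2_{A_u^{-1}}\quad\text{for all }j\in[n].$$
Define $\bar A=\mathbb E[\Gamma(U)A_U]/g\in\mathcal A$. The map $A\mapsto\|z\|^2_{A^{-1}}$ is convex, so Jensen's inequality gives
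$$\mathbb E\,\mu_j(U)^2\ge s\,g\,\|z_j\|^2_{\bar A^{-1}}\quad\text{for all }j\in[n].$$

Combining this with (7) for $A=\bar A$ yields $\mathbb E\|U-w\|^2_{\bar A}\ge sg$ for every $w\in\partial$. By independence, $\mathbb E\|U-W\|^2_{\bar A}\ge sg$. Since $\bar A$ is a convex combination of the matrices $xx^\top$, some arm satisfies $\mathbb E(x^\top(U-W))^2\ge sg$. Let $s\to1$. ∎

### A.4 Proof of Theorem 3

Fix the instance. All $o(\cdot)$ terms below are deterministic and refer to $T\to\infty$. Put $D=\max_x\|x\|$ and $M=4D^2\log^2T$. A volume argument gives $|\mathcal U|,|\mathcal W|\le(1+2T\log T)^d$.

**A pathwise inequality.** Define
$$\Psi_b=\sum_{u\in\mathcal U}\sum_{w\in\mathcal W}\exp\Big(\eta\big[b\,\Gamma(u)/2-L_b(u)-L_b(w)\big]\Big).$$
The normalized terms of $\Psi_{b-1}$ form the law of $(U,W)$ in step $b$. Whatever the value of $\bar y_b$,
$$(\bar y_b-x_b^\top u)^2+(\bar y_b-x_b^\top w)^2\ge\tfrac12\big(x_b^\top(u-w)\big)^2 .$$
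Hence $\Psi_b/\Psi_{b-1}\le\mathbb E_{U,W}\,e^{\eta G}$, where
$$G=\tfrac12\Big(\Gamma(U)-\big(x_b^\top(U-W)\big)^2\Big).$$

Lemma 2 gives $\mathbb EG\le0$, and (7) gives $|G|\le M/2$. By Hoeffding's lemma, $\Psi_b\le\Psi_{b-1}e^{\eta^2M^2/8}$. Each term of $\Psi_B$ is at most $\Psi_B$, so for all $u\in\mathcal U$ and $w\in\mathcal W$,
$$L_B(u)+L_B(w)\ge\frac B2\Gamma(u)-\sqrt B\Big(\log(|\mathcal U||\mathcal W|)+\frac{M^2}8\Big)=\frac B2\Gamma(u)-o(B).\tag{8}$$

**An error forces large noise.** Take $T$ large enough that $\theta^*\in\mathcal B$, and suppose that the output is wrong. The segment from $\theta^*$ to $\hat\theta$ then contains a point $w_0\in\mathcal B\cap\partial$. Since $L_B$ is convex and $L_B(\hat\theta)\le L_B(\theta^*)$, we have $L_B(w_0)\le L_B(\theta^*)$.

Choose $u_T\in\mathcal U$ within $1/T$ of $\theta^*$, independently of the data. Choose $w\in\mathcal W$ within $1/T$ of $w_0$. The triangle inequality gives
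$$\max\big\{\sqrt{L_B(u_T)},\sqrt{L_B(w)}\big\}\le\sqrt{L_B(\theta^*)}+D\sqrt B/T .$$
As a supremum of continuous functions, $\Gamma$ is lower semicontinuous, so $\Gamma(u_T)\ge\Gamma(\theta^*)-o(1)$. Substituting into (8), an error implies
$$L_B(\theta^*)\ge B\big(\Gamma(\theta^*)/4-o(1)\big).\tag{9}$$

**The probability of (9).** Conditionally on earlier steps, $\zeta_b=\sqrt N(\bar y_b-x_b^\top\theta^*)/\sigma$ is 1-sub-Gaussian. For $s\in(0,1)$ and an independent standard normal $Z$, the conditional expectations satisfy
$$\mathbb Ee^{s\zeta_b^2/2}=\mathbb Ee^{\sqrt sZ\zeta_b}\le\mathbb Ee^{sZ^2/2}=(1-s)^{-1/2}.$$
Since $\sum_b\zeta_b^2=NL_B(\theta^*)/\sigma^2$, Markov's inequality gives
$$p_T(\theta^*)\le(1-s)^{-B/2}\exp\Big(-\frac{sNB}{2\sigma^2}\big(\Gamma(\theta^*)/4-o(1)\big)\Big).$$
We have $B/T\to0$ and $NB/T\to1$. Letting $T\to\infty$ and then $s\to1$ proves the exponent bound, so the price of adaptation is at most 4.

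For the other direction, Theorem 2 shows that every algorithm has, on one of the instances $\theta^\pm$, exponent at most $(1+\epsilon)/(2\sigma^2H)\le(1+\epsilon)/(2\sigma^2\rho^*)$. As $\epsilon$ is arbitrary, the price is at least 1. ∎

### A.5 Proof of Corollary 1

Take $\mathcal X=\{e_1,\dots,e_K\}$ and the $\binom K2$ targets $(e_j-e_k,0)$ with $j<k$. For the analysis, number the arms in decreasing order of mean, and set $g_0^{-2}=g_K^{-2}=0$. The weights
$$\lambda_k=\frac{g_{k-1}^{-2}+g_k^{-2}}{2H_{\rm sort}}$$
sum to one. For $j<k$,
$$\lambda_j^{-1}+\lambda_k^{-1}\le2H_{\rm sort}(g_j^2+g_{k-1}^2)\le4H_{\rm sort}(\theta_j^*-\theta_k^*)^2 .$$
Thus $\rho^*\le4H_{\rm sort}$, and Theorem 1 gives the upper bound.

For the lower bound, let $N_k$ be the expected number of queries to arm $k$ under $\theta^*$. Since $\sum_{k<K}(N_k+N_{k+1})\le2T$, some $k$ satisfies $(N_k+N_{k+1})g_k^2\le2T/H_{\rm sort}$. Swap the means of arms $k$ and $k+1$. The laws $P$ and $Q$ of the experiment before and after the swap satisfy
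$$\mathrm{KL}(P,Q)=\frac{(N_k+N_{k+1})g_k^2}{2\sigma^2}\le\frac T{\sigma^2H_{\rm sort}} .$$

The Bretagnolle–Huber inequality states that $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $F$ to be the event that the output is wrong for $\theta^*$. On $F^c$ the output is wrong for the swapped instance, and the claim follows. ∎

### A.6 Proof of Corollary 2

It suffices to establish (1) with $\sigma=1/\kappa$. Put $m=\lceil36(d+1)/\kappa^2\rceil$. In Appendix A.1, add $m$ queries to each arm in the support of $\omega$. The batch fits whenever $N\ge108(d+1)(m+1)$, which the assumption on $T$ ensures. We still have $V\succeq NA/3$, and now $\sum_x1/N_x\le\kappa^2$, where sums run over the support.

Let $f$ equal $\psi^{-1}$ on $[\psi(-L),\psi(L)]$, and extend it outside this interval by its tangent lines. Then $|f'|\le1/\kappa$, and $f'$ is $\kappa^{-2}$-Lipschitz. With $\hat p_x$ the average label of arm $x$, return the margins at
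$$\hat\theta=V^{-1}\sum_xN_xf(\hat p_x)\,x .$$

Fix a target and put $a_x=N_xz_i^\top V^{-1}x$. Then
$$\hat\mu_i-\mu_i=\sum_xa_x\big(f(\hat p_x)-x^\top\theta^*\big),\qquad\sum_x\frac{a_x^2}{N_x}=\|z_i\|^2_{V^{-1}} .$$

By Taylor's theorem, $f(\hat p_x)$ has absolute bias at most $1/(8\kappa^2N_x)$. By Cauchy–Schwarz, $\hat\mu_i$ therefore has absolute bias at most $\|z_i\|_{V^{-1}}/(8\kappa)$. Changing one label of arm $x$ changes $\hat\mu_i$ by at most $|a_x|/(\kappa N_x)$. For $t\ge1/(4\kappa)$, the bounded differences inequality gives
$$\mathbb P\big(|\hat\mu_i-\mu_i|>t\|z_i\|_{V^{-1}}\big)\le2e^{-2\kappa^2(t-1/(8\kappa))^2}\le2e^{-\kappa^2t^2/2}.$$
For smaller $t$ the last expression exceeds 1, so the bound holds for all $t>0$. Taking $t^2=N\beta/3$ proves (1) with $\sigma=1/\kappa$. ∎

## B Lower Bound

We use Elfving's (1952) theorem in its dual form: for every $z\in\mathbb R^d$,
$$\inf_{A\in\mathcal A}\|z\|^2_{A^{-1}}=\max\Big\{(z^\top u)^2:\max_{x\in\mathcal X}|x^\top u|\le1\Big\}.$$

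*Proof of Theorem 2.* Let $u$ attain this maximum for $z=z_1$, and choose $A\in\mathcal A$ with $\|z_1\|^2_{A^{-1}}\le(1+\epsilon)(z_1^\top u)^2$. Choose a point $\theta_0$ on the hyperplane $\{\mu_1=0\}$ that lies on no target hyperplane different from it. Set
$$s=\sqrt{(1+\epsilon)/H},\qquad\theta^\pm=\theta_0\pm su .$$

A target with the same hyperplane as target 1 is a scalar multiple of it. For such a target,
$$\frac{\|z_i\|^2_{A^{-1}}}{\mu_i(\theta^\pm)^2}\le\frac{1+\epsilon}{s^2}=H .$$
For every other target, this ratio stays bounded as $H\to\infty$. So for large $H$, both $\theta^\pm$ are instances with $\rho^*\le H$. They give target 1 opposite signs.

Now let $G_1,\dots,G_T$ be independent samples from $\mathcal N(\varsigma s,\sigma^2)$, where $\varsigma\in\{-1,1\}$ is unknown. When the algorithm queries $x$ in round $t$, put $a=x^\top u\in[-1,1]$ and answer
$$x^\top\theta_0+aG_t+\sigma\sqrt{1-a^2}\,Z_t ,$$
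where $Z_t$ is a fresh standard normal. This simulates the instance $\theta_0+\varsigma su$ exactly.

The algorithm's verdict on target 1 is therefore a randomized test for $\varsigma$ based on $G_1,\dots,G_T$. By the Neyman–Pearson lemma, the average of its two error probabilities is at least $\Phi(-s\sqrt T/\sigma)$. ∎
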